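# Second order performance bounds for NMPC with sensitivity updates under a relaxed Lyapunov inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model predictive control without terminal constraints or costs, in which a precomputed control is updated when a measurement arrives. Measurements are assumed to be feasible and within distance $\Delta$ of their predictions. From a relaxed Lyapunov inequality, Pannek and Gerdts derived a bound on truncated closed loop costs with an offset of order $\Delta$ per step. We bound the untruncated costs with an offset of order $\Delta^2$, provided that dynamics, constraints, update and the square root of the stage cost are Lipschitz. No growth, controllability or detectability condition is added. The result follows from an abstract estimate whose offset is the exact worst case under its hypotheses. For Lipschitz data we also give a bound which is uniform over all large horizons, under a condition which is necessary. For smooth problems on compact sets, the Mangasarian–Fromovitz condition at the minimizers can replace Lipschitz continuity of the constraints. If moreover the data are $C^3$ and the stage cost has a positive definite Hessian in the control, an update by one quadratic program matches the worst case average cost of reoptimization up to $O(\Delta^{5/2})$, after enlarging $\Delta$ by $O(\Delta^{3/2})$.

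## 1. Introduction

Model predictive control (MPC) replaces an infinite horizon optimal control problem by a sequence of finite horizon problems. When solving one of them takes a whole sampling period, it can be solved in advance for a predicted state. The solution is then corrected once the state has been measured, see Zavala and Biegler (2009).

Stability of MPC can be enforced by terminal conditions, cf. Mayne et al. (2000), or inferred from a relaxed Lyapunov inequality, cf. Grüne and Rantzer (2008) and Grüne (2009). Pannek and Gerdts (2012, Theorem 3.2) carried the second approach over to updated controls. For disturbances of size $\Delta$, their estimate counts only the part of each stage cost above an offset of order $\Delta$, and it counts nothing inside an implicitly defined invariant set. Pannek et al. (2013) allow jumps of the value function, and Grüne and Palma (2015) treat multistep schemes through moduli of continuity.

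Finer estimates are known for full reoptimization under more structure. Köhler (2026) bounds the tracking error by the disturbance energy, using positive definite quadratic costs and exponential stability or stabilizability. Lin et al. (2022) derive regret bounds from exponentially decaying sensitivities. Moldenhauer et al. (2026) obtain bounds which are uniform in the horizon, for positive definite quadratic costs, cost controllability and a model error vanishing at the origin. Semidefinite costs are usually handled by a detectability condition, see Grimm et al. (2005) and Köhler et al. (2023).

Here, we show that second order bounds need none of this structure. The closed loop is itself an almost admissible candidate for the finite horizon problem, so its cost bounds the value function from above. Combining this with the relaxed Lyapunov inequality, we determine the exact worst case offset for updates described by concave moduli (Theorem 3.2). If dynamics, constraints, update and the square root of the stage cost are Lipschitz, the offset is of order $\Delta^2$. For such data we also prove a bound for all large horizons under a necessary and sufficient condition (Theorem 3.7).

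We then turn to sensitivity updates for smooth problems on compact sets. Pannek and Gerdts (2012) require the linear independence constraint qualification, second order sufficient conditions and strict complementarity. We obtain the order $\Delta^2$ with the Mangasarian–Fromovitz constraint qualification (MFCQ) in place of all three (Theorem 4.3). For $C^3$ data and a positive definite control Hessian of the stage cost, we also compare the update with reoptimization (Theorem 4.4).

Section 2 fixes the setting. Section 3 contains the performance and stability estimates, and Section 4 applies them to sensitivity updates. Section 5 gives examples on sharpness, and Section 6 concludes.

## 2. Setup and Preliminaries

We combine the state $x$ and the measurable disturbance $w$ into $z=(x,w)$, an element of a metric space $(Z,d)$. The model $z^+=f(z,u)$ includes the prediction of $w$, for instance by holding it constant. Constraints are given by nonempty sets $\mathbb U(z)$ of admissible controls, with $f(z,u)\in Z$ for $u\in\mathbb U(z)$. For a stage cost $\ell\ge0$ and an admissible sequence $\mathbf u=(u_k)$ with trajectory $z_k$, $z_0=z$, let
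$$
J_N(z,\mathbf u)=\sum_{k=0}^{N-1}\ell(z_k,u_k),\qquad V_N(z)=\inf_{\mathbf u}J_N(z,\mathbf u),\qquad N\le\infty. \tag{1}
$$
Note that $V_N$ is nondecreasing in $N$. We assume that minimizers exist for finite horizons. For the MPC horizon $N\ge2$ we fix a minimizer $\mathbf u^\star(z)$ and call its first element $\mu_N(z)$. The *relaxed Lyapunov inequality* with $\alpha\in(0,1]$ is
$$
V_N(z)\ge V_N(f(z,\mu_N(z)))+\alpha\,\ell(z,\mu_N(z)). \tag{2}
$$

Fix $\Delta>0$. An *update* assigns a control $\bar\mu_N(z,\bar z)\in\mathbb U(\bar z)$ to a prediction $z$ and a measurement $\bar z$ with $d(z,\bar z)\le\Delta$. *Reoptimization* is the update $\mu_N(\bar z)$.

**Definition 2.1.** A *disturbed path* consists of predictions $z(n)\in Z$, measurements $\bar z(n)\in Z$ and controls $\bar u(n)\in\mathbb U(\bar z(n))$ with
$$
z(n+1)=f(\bar z(n),\bar u(n)),\qquad \delta(n):=d(z(n),\bar z(n))\le\Delta. \tag{3}
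$$
With $\ell(n):=\ell(\bar z(n),\bar u(n))$, its cost and its disturbance energy over $K$ steps are
$$
\bar J_K=\sum_{n<K}\ell(n),\qquad E_K=\sum_{n<K}\delta(n)^2 .
$$
The path is a *closed loop* if $\bar u(n)=\bar\mu_N(z(n),\bar z(n))$ for all $n$.

This is the advanced step algorithm of Pannek and Gerdts (2012). As in that paper, feasibility of the measured states is part of the setting.

## 3. Stability

Without disturbances, the next $N$ closed loop controls are admissible in (1), so $V_N(z(n))\le\sum_{k<N}\ell(n+k)$. Together with (2) this gives $V_N(z(n+N))\le(1-\alpha)V_N(z(n))$. The same mechanism turns observability inequalities into exponential decay for damped evolution equations, cf. Haraux (1989). The following assumption contains disturbed versions of both inequalities.

**Assumption 3.1.** There are $A\subset Z$, $\alpha\in(0,1]$, an integer $1\le m\le N$ and concave functions $\omega,\phi:[0,\infty)^2\to[0,\infty)$, nondecreasing in each argument and with $\phi(s,e)\ge s$, such that:

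(i) For $z\in A$, $\bar z\in Z$ with $\delta=d(z,\bar z)\le\Delta$, and $\bar u=\bar\mu_N(z,\bar z)$,
$$
\alpha\,\ell(\bar z,\bar u)+V_N(f(\bar z,\bar u))\le V_N(z)+\omega(V_N(z),\delta^2). \tag{4}
$$

(ii) Every disturbed path with $z(0)\in A$ satisfies
$$
V_N(z(0))\le\phi(\bar J_m,E_m). \tag{5}
$$

Theorems 3.7 and 4.3 derive this assumption from the problem data. We define
$$
g(\lambda,e)=\omega\big(\phi(m\lambda,me),e\big),\qquad 
\varepsilon=\sup\{\lambda\ge0:\ \alpha\lambda\le g(\lambda,\Delta^2)\}. \tag{6}
$$
The function $g$ is concave and nondecreasing.

**Theorem 3.2.** Suppose that Assumption 3.1 holds.

(a) For every closed loop with predictions in $A$ and every $K\ge1$, the quantity $S_K=\bar J_K+V_N(z(K))/\alpha$ satisfies
$$
\alpha S_K\le V_N(z(0))+K\,g(S_K/K,\,E_K/K). \tag{7}
$$
In particular, $\limsup_{K\to\infty}\bar J_K/K\le\varepsilon$.

(b) The offset $\varepsilon$ is optimal for every choice of $N,m,\alpha,\omega,\phi,\Delta$. Whenever $\alpha\lambda\le g(\lambda,\Delta^2)$, some system satisfying (2) and Assumption 3.1 has a closed loop with predictions in $A$ and $\ell(n)=\lambda$ for all $n$.

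**Proof:** (a) Keep the closed loop up to $z(K)$. From there, continue without disturbances along the optimal open loop trajectory, whose $N$ stage costs add up to $V_N(z(K))$. For $n<K$, let $s_n$ and $e_n$ be the cost and energy of this path over the steps $n,\dots,n+m-1$. Each step belongs to at most $m$ such windows. Since $\alpha\le1$,
$$
\sum_{n<K}s_n\le mS_K,\qquad \sum_{n<K}e_n\le mE_K .
$$
By (5) and Jensen's inequality,
$$
\frac1K\sum_{n<K}V_N(z(n))\le\phi(mS_K/K,\,mE_K/K).
$$
Summing (4) gives
$$
\alpha S_K\le V_N(z(0))+\sum_{n<K}\omega\big(V_N(z(n)),\delta(n)^2\big),
$$
and a second application of Jensen's inequality yields (7).

The function $\Phi(\lambda)=\alpha\lambda-g(\lambda,\Delta^2)$ is convex with $\Phi(0)\le0$. For $\lambda'>\varepsilon$ we therefore have $\Phi\ge\Phi(\lambda')>0$ on $[\lambda',\infty)$. By (7), $\Phi(S_K/K)\le V_N(z(0))/K$. Hence $S_K/K<\lambda'$ for large $K$.

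(b) Let $v=\phi(m\lambda,m\Delta^2)$. Take $Z=\{0,3\Delta,4\Delta\}\subset\mathbb R$, $A=\{0,3\Delta\}$, a single control value, and
$$
f(4\Delta)=3\Delta,\quad f(3\Delta)=f(0)=0,\qquad \ell(4\Delta)=\lambda,\quad \ell(3\Delta)=v,\quad \ell(0)=0 .
$$
Then $V_N(3\Delta)=v$ and $V_N=\ell+V_N\circ f$, so (2) holds. The only nontrivial case of (4) is $(z,\bar z)=(3\Delta,4\Delta)$, where it reads $\alpha\lambda\le\omega(v,\Delta^2)=g(\lambda,\Delta^2)$. A path of length $m$ from $3\Delta$ either pays $v$ at some step, or has cost $m\lambda$ and energy $m\Delta^2$. In both cases (5) holds. The required closed loop is $z(n)\equiv3\Delta$, $\bar z(n)\equiv4\Delta$. ∎

For constant $\omega$, condition (ii) is not needed and $\varepsilon=\omega/\alpha$. With $\omega$ proportional to $\Delta$, this is the telescoping estimate behind the theorem of Pannek and Gerdts (2012). The gain in order comes from moduli which are small where $V_N$ is small. For $0<\theta\le1/2$ let $\psi_\theta(v,e)=v^{1-\theta}e^\theta+e$. This function is concave, nondecreasing and homogeneous of degree one, and
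$$
\sqrt{ve}\le\psi_\theta(v,e)\le v+2e,\qquad \psi_\theta(v+e,e)\le2\psi_\theta(v,e). \tag{8}
$$
From now on, $C$ denotes constants which may change from line to line.

**Corollary 3.3.** Suppose that Assumption 3.1 holds, and consider a closed loop with predictions in $A$.

(a) Let $m=N$, $\omega(v,e)=2L\sqrt{ve}+L^2e$ and $\phi(s,e)=(\sqrt s+M\sqrt e)^2$, with $L>0$ and $M\ge0$. Then $\varepsilon=\Gamma^2\Delta^2$ and
$$
\sqrt{\bar J_K}\le\sqrt{V_N(z(0))/\alpha}+\Gamma\sqrt{E_K},\qquad
\Gamma=\frac{L\sqrt N+\sqrt{L^2N+\alpha(2LM\sqrt N+L^2)}}{\alpha}. \tag{9}
$$

(b) Let $\omega(v,e)=\kappa v+c_1\psi_\theta(v,e)$ and $\phi(s,e)=c_0(s+e)$, with $c_0\ge1$, $c_1>0$ and $0\le2c_0m\kappa\le\alpha$. Then $\varepsilon\le C\Delta^2$ and
$$
\alpha\bar J_K\le(1+C\kappa)V_N(z(0))+C\psi_\theta\big(V_N(z(0)),E_K\big), \tag{10}
$$
where $C$ depends only on $\alpha,m,\theta,c_0,c_1$.

**Proof:** In both cases $g$ is homogeneous, so (7) reads $\alpha S_K\le V_N(z(0))+g(S_K,E_K)$.

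(a) For $s,t\ge0$ we have
$$
\alpha s^2-g(s^2,t^2)=\alpha s^2-2L\sqrt N\,st-(2LM\sqrt N+L^2)t^2=\alpha(s-\Gamma t)(s+\Gamma't)
$$
with some $\Gamma'>0$. This identifies $\varepsilon$. For $s\ge\Gamma t$ the right side is at least $\alpha(s-\Gamma t)^2$, which gives (9).

(b) By (8) and Young's inequality,
$$
g(\lambda,e)\le c_0m\kappa\lambda+C\psi_\theta(\lambda,e)\le\tfrac34\alpha\lambda+Ce .
$$
The second bound gives $\varepsilon\le C\Delta^2$ and $S_K\le C(V_N(z(0))+E_K)$. Inserting the latter into the first bound and using (8) yields (10). ∎

The implicit invariant set can now be replaced by an explicit sublevel set of $V_N$.

**Theorem 3.4.** Suppose that Assumption 3.1 holds with $g(0,\Delta^2)>0$ and $\varepsilon<\infty$, and let $v^\star=\phi(m\varepsilon,m\Delta^2)$. There is $\rho\in[0,1)$ such that every closed loop with predictions in $A$ satisfies
$$
V_N(z(n))\le v^\star+3\rho^{\lfloor n/m\rfloor}V_N(z(0)). \tag{11}
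$$
The predictions stay in $A$ if $A$ contains $\{V_N\le v^\star+3V_N(z(0))\}$. The level $v^\star$ cannot be lowered under these hypotheses. In both cases of Corollary 3.3, $v^\star/\Delta^2$ and $\rho$ are independent of $\Delta$.

**Proof:** We fix the second arguments of $\omega$ and $\phi$ at $\Delta^2$ and $m\Delta^2$ and omit them. Since $g(0,\Delta^2)>0$, we have $\varepsilon>0$. Concave functions are continuous on $(0,\infty)$, so $\omega(v^\star)=\alpha\varepsilon$. Let $\eta\ge0$ and $B$ be the right derivatives of $\omega$ at $v^\star$ and of $\phi$ at $m\varepsilon$. Then
$$
\omega(v)\le\alpha\varepsilon+\eta(v-v^\star),\qquad \phi(s)\le v^\star+B(s-m\varepsilon).
$$
From $\phi(s)\ge s$ we get $B\ge1$ and $v^\star\ge m\varepsilon$. Moreover $0<\omega(\phi(0))\le(\alpha-m\eta B)\varepsilon$. Hence $m\eta<1$ and $\rho:=1-\alpha/B+m\eta<1$.

Let $b_n=V_N(z(n))-v^\star$. Inequalities (4) and (5) give
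$$
b_{n+1}\le(1+\eta)b_n-\alpha(\ell(n)-\varepsilon),\qquad b_n\le B\sum_{k<m}(\ell(n+k)-\varepsilon).
$$
Summing the first over $m$ steps and inserting the second, we find
$$
b_{n+m}\le(1-\alpha/B)\,b_n+\eta\sum_{k<m}b_{n+k}.
$$
The coefficients are nonnegative and add up to $\rho$. For $k<m$, induction in $b_{k+1}\le(1+\eta)b_k+\alpha\varepsilon$ shows
$$
b_k\le(1+\eta)^kV_N(z(0))-(m-k)\varepsilon\le3V_N(z(0)).
$$
Now (11) follows by induction. The bound at time $n$ uses only $z(0),\dots,z(n-1)\in A$, which proves the claim on $A$. The system in Theorem 3.2(b) with $\lambda=\varepsilon$ has $V_N(z(n))\equiv v^\star$. The last claim follows from homogeneity. ∎

If $V_N$ lies between two $\mathcal K_\infty$ functions of the distance to an equilibrium, then (11) is a practical asymptotic stability estimate.

Next, we verify Assumption 3.1 without assuming anything about the regularity of $V_N$ or $\mu_N$.

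**Assumption 3.5.** There are $L_f\ge1$, $L_\ell>0$ and $L_u\ge0$ such that:

(i) For all $z,z'\in Z$ and $u\in\mathbb U(z)$ there is a *matching* control $u'\in\mathbb U(z')$ with
$$
d(f(z,u),f(z',u'))\le L_f\,d(z,z'),\qquad \big|\sqrt{\ell(z,u)}-\sqrt{\ell(z',u')}\big|\le L_\ell\,d(z,z').
$$

(ii) For $\delta=d(z,\bar z)\le\Delta$ and $\bar u=\bar\mu_N(z,\bar z)$, one of the points $y\in\{z,\bar z\}$ satisfies
$$
d\big(f(\bar z,\bar u),f(y,\mu_N(y))\big)\le L_u\delta,\qquad \sqrt{\ell(\bar z,\bar u)}\le\sqrt{\ell(y,\mu_N(y))}+L_u\delta .
$$

Suppose that $f$ and $\sqrt\ell$ are Lipschitz. Then (i) holds if $\mathbb U(\cdot)$ is Lipschitz in the Hausdorff distance, for instance constant. Part (ii) holds for every update which changes $\mu_N(z)$ by at most a multiple of $\delta$. It always holds for reoptimization, with $L_u=0$.

**Lemma 3.6.** Let Assumption 3.5(i) hold and set $M_j=L_\ell\sum_{i<j}L_f^i$. For any $\Delta$, every disturbed path satisfies $\sqrt{V_j(z(0))}\le\sqrt{\bar J_j}+M_j\sqrt{E_j}$. In particular, $\sqrt{V_j}$ is Lipschitz with constant $M_j$.

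**Proof:** Start an undisturbed trajectory at $y(0)=z(0)$, and at $y(n)$ apply the control matching $(\bar z(n),\bar u(n))$. Then $d(y(n),\bar z(n))\le\sum_{i\le n}L_f^{n-i}\delta(i)$. The inequalities of Minkowski and of Young for convolutions give the estimate. For the last claim, take an optimally controlled path which is disturbed only at time $0$. ∎

**Theorem 3.7.** Suppose that Assumption 3.5 holds.

(a) If (2) holds on $Z$, then every closed loop satisfies (9) and (11) with $m=N$, $M=M_N$ and $L=M_N+L_u\sqrt{1+M_N^2}$.

(b) Instead of (2), suppose that for some $m\in\mathbb N$ and $\gamma>1$,
$$
V_\infty\le\gamma V_m\quad\text{on }Z. \tag{12}
$$
Let $\sigma=(1-1/\gamma)^{1/m}$, enlarge $L_f$ if $L_f^2\sigma=1$, and set
$$
\theta=\min\Big\{\frac12,\ \frac{\ln(1/\sigma)}{\ln(L_f^2/\sigma)}\Big\}.
$$
There are $C$ and $N_0$, depending only on $\gamma,m,L_f,L_\ell,L_u$, such that for all $N\ge N_0$, all closed loops and all $K$,
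$$
\bar J_K\le(1+C\sigma^N)V_N(z(0))+C\,V_N(z(0))^{1-\theta}E_K^{\theta}+CE_K. \tag{13}
$$
Moreover, (11) holds with $v^\star\le C\Delta^2$ and with $\rho$ independent of $N$ and $\Delta$.

(c) Condition (12) is necessary. If for one horizon $N$ all undisturbed closed loops satisfy $\bar J_\infty\le\gamma V_N(z(0))$, then (12) holds with $m=N$.

In particular, inequality (2) for a single horizon implies (13) for all large horizons. The truncation in Step 2 below follows the idea of Moldenhauer et al. (2026, Proposition 3), with (12) in place of their quadratic bounds.

**Proof:** (a) Lemma 3.6 gives (5). By Assumption 3.5(ii), Lemma 3.6, the triangle inequality in $\mathbb R^2$ and (2) at $y$,
$$
\sqrt{\alpha\ell(\bar z,\bar u)+V_N(f(\bar z,\bar u))}\le\sqrt{V_N(y)}+L_u\sqrt{1+M_N^2}\,\delta\le\sqrt{V_N(z)}+L\delta .
$$
Squaring gives (4), so Corollary 3.3(a) and Theorem 3.4 apply.

(b) *Step 1: decay.* Let $N>m$ and $v=V_N(z)$. Let $z_i$ be the optimal trajectory from $z$, and let $T_i=V_{N-i}(z_i)$ be its remaining cost. For $i\le N-m$, (12) gives $T_i\le\gamma V_m(z_i)\le\gamma(T_i-T_{i+m})$, that is, $T_{i+m}\le\sigma^mT_i$. Since $T_i$ is nonincreasing, $T_i\le\sigma^{i-m}v$ for $i\le N$. Following the trajectory up to time $N-m$ and applying (12) there, we obtain
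$$
\ell(z,\mu_N(z))+V_N(z_1)\le v+\gamma T_{N-m}\le(1+\kappa)v,\qquad \kappa:=\gamma\sigma^{N-2m}. \tag{14}
$$

*Step 2: a uniform modulus.* We claim that for $r=d(z,z')>0$,
$$
V_N(z')\le v+C\psi_\theta(v,r^2). \tag{15}
$$
Let $k\ge0$ be the smallest integer with $L_f^kr\ge\sqrt{\sigma^kv}$. If $k=0$, then (12) and Lemma 3.6 give $V_N(z')\le\gamma(\sqrt v+M_mr)^2\le Cr^2$.

Let $k\ge1$. By minimality, $L_f^ir\le C\sqrt{\sigma^iv}$ for $i\le k+m$. Put $a_i=L_f^ir\sqrt{\sigma^iv}$, and follow $z_i$ from $z'$ with matching controls. At time $i$ the two trajectories are at most $L_f^ir$ apart. For $i\le k+m$, $i<N$, the stage cost therefore increases by at most
$$
2L_\ell L_f^ir\sqrt{T_i}+L_\ell^2L_f^{2i}r^2\le Ca_i .
$$
If $k>N-m$, follow all $N$ steps. Otherwise follow $k$ steps and continue optimally, at a cost of at most $\gamma(\sqrt{T_k}+M_mL_f^kr)^2\le Ca_k$. In both cases
$$
V_N(z')\le v+C\sum_{i\le k+m}a_i .
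$$
If $L_f^2\sigma<1$, the sum is at most $Cr\sqrt v$. If $L_f^2\sigma>1$, it is at most $Ca_k\le C\sigma^kv$, and $\sigma^k=(\sigma/L_f^2)^{k\theta}\le(r^2/v)^\theta$. This proves (15).

*Step 3: the closed loop.* By (12) and Lemma 3.6, (5) holds with $\phi(s,e)=c_0(s+e)$, where $c_0=\gamma(1+M_m^2)$. Choose $N_0>m$ such that $2c_0m\kappa\le1$ for $N\ge N_0$.

Let $y$ be as in Assumption 3.5(ii) and $y^+=f(y,\mu_N(y))$. By (14), (15) and (8),
$$
\ell(y,\mu_N(y))+V_N(y^+)\le(1+\kappa)v+C\psi_\theta(v,\delta^2)\le C(v+\delta^2).
$$
By Assumption 3.5(ii), (15) at $y^+$ and (8), passing from $(y,\mu_N(y))$ to $(\bar z,\bar u)$ increases the left side by at most $C\psi_\theta(v,\delta^2)$. Hence (4) holds with $\alpha=1$ and $\omega=\kappa v+C\psi_\theta$, and Corollary 3.3(b) gives (13). Replacing $\kappa$ by $1/(2c_0m)$ makes $\omega$ independent of $N$, and Theorem 3.4 gives the last claim.

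(c) An undisturbed closed loop is admissible for the infinite horizon problem. ∎

## 4. Sensitivity theory

We now consider Euclidean spaces and constraints $\mathbb U(z)=\{u: c(z,u)\le0\}$, which may include constraints on the successor state. Eliminating the states turns (1) into the nonlinear program
$$
\min_{\mathbf u}J(z,\mathbf u)\quad\text{subject to}\quad G(z,\mathbf u)\le0. \tag{16}
$$
Subscripts $u$ and $z$ denote derivatives, vector inequalities are componentwise, and $\nu=\max\{0,\max_iG_i\}$ is the constraint violation. At a feasible point, MFCQ is equivalent to the existence of $h$ with $|h|\le1$ and $G+G_uh<0$. In this section, constants may depend on the problem and on $N$, but not on $\Delta$.

**Assumption 4.1.** The functions $f,c,\ell$ are $C^2$ on the whole space, where $\ell\ge0$. The set $\{(z,u):z\in Z,\ u\in\mathbb U(z)\}$ is compact. There is a compact set $A\subset Z$ such that, for every $z\in A$, inequality (2) holds, $f(z,\mu_N(z))\in A$, and MFCQ holds at all global minimizers of (16).

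We use an inequality of Glaeser (1963). If $F\ge0$ is $C^2$ on a Euclidean space, then on bounded sets
$$
|\nabla F|\le C\sqrt F,\qquad\text{and hence }\sqrt F\text{ is Lipschitz}. \tag{17}
$$
Indeed, $0\le F(y-\tau\nabla F(y))\le F(y)-\frac\tau2|\nabla F(y)|^2$ for a small fixed $\tau>0$. This applies to $\ell$ and $J$. The next lemma combines (17) with the classical error bound and exact penalty arguments, cf. Robinson (1976) and Han and Mangasarian (1979).

**Lemma 4.2.** Let Assumption 4.1 hold, and let $\mathcal M$ be the set of pairs $(z,\mathbf u)$ with $z\in A$ and $\mathbf u$ a global minimizer of (16).

(a) The set $\mathcal M$ is compact. There are $\beta,r>0$ such that each point of $\mathcal M$ has a vector $h$, $|h|\le1$, for which all $(z',\mathbf u')$ at distance less than $r$ from that point satisfy
$$
G(z',\mathbf u')+G_u(z',\mathbf u')h\le-\beta,\qquad G\big(z',\mathbf u'+2\nu(z',\mathbf u')h/\beta\big)\le0 .
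$$

(b) For $z\in A$ and $z'\in Z$ we have $\sqrt{V_N(z')}\le\sqrt{V_N(z)}+C|z'-z|$.

(c) Inequality (5) holds with $m=N$ and $\phi(s,e)=(\sqrt s+M\sqrt e)^2$ for some $M$.

**Proof:** (a) Near a fixed point of $\mathcal M$, the first inequality holds for some $\beta$ by continuity. For small $\tau=2\nu/\beta$, Taylor's formula gives
$$
G(z',\mathbf u'+\tau h)\le(1-\tau)\nu-\tau\beta+C\tau^2\le0 .
$$
Hence $V_N$ is upper semicontinuous at the points of $A$. Limits of minimizers are therefore minimizers, and $\mathcal M$ is compact. A finite covering makes $\beta$ and $r$ uniform in the first inequality. Since $\nu\le Cr$, the second follows after reducing $r$.

(b) If $|z'-z|<r$, then $\nu(z',\mathbf u^\star(z))\le C|z'-z|$, and we apply (a) and (17). Otherwise we use that $V_N$ is bounded.

(c) Let $\mathcal B$ be a compact set containing all $N$-tuples of admissible control values. We claim that
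$$
\sqrt{V_N(z)}\le\sqrt{J(z,\mathbf u)}+C\nu(z,\mathbf u)\quad\text{on }A\times\mathcal B .
$$
At distance less than $r$ from $\mathcal M$, this follows from (a) and (17). By (b), $V_N$ is continuous on $A$, so the remaining points with $J\le V_N$ form a compact set. This set contains no minimizer and thus no feasible point. So $\nu$ is bounded away from zero on it, and the claim follows.

Now apply the first $N$ controls $\mathbf u$ of a disturbed path to $z(0)$ without disturbances. The resulting states differ from $\bar z(n)$ by at most $C\sqrt{E_N}$. Hence $\nu(z(0),\mathbf u)\le C\sqrt{E_N}$ and $\sqrt{J(z(0),\mathbf u)}\le\sqrt{\bar J_N}+C\sqrt{E_N}$, and the claim gives (c). ∎

The linear update formula based on Fiacco (1983) need not be defined under Assumption 4.1. We use a quadratic program instead, as in Kadam and Marquardt (2004) and Diehl et al. (2005). For related updates under stronger regularity, see Jäschke et al. (2014) and Frey et al. (2024).

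Fix $\chi>0$. For a prediction $z\in A$, compute in advance $\mathbf u=\mathbf u^\star(z)$, the vector $h$ of Lemma 4.2, and $G$ and all derivatives at $(z,\mathbf u)$. Let $H$ be obtained from $J_{uu}$ by raising all eigenvalues below $\chi$ to $\chi$. When $\xi=\bar z-z$ is known, let $p$ solve
$$
\min_p\ q(p):=(J_u+J_{uz}\xi)^\top p+\tfrac12p^\top Hp\quad\text{subject to}\quad\Lambda(p):=G+G_z\xi+G_up\le0. \tag{18}
$$
The *sensitivity update* is the first element of
$$
\bar{\mathbf u}=\mathbf u+p+2\nu(\bar z,\mathbf u+p)\,h/\beta. \tag{19}
$$

**Theorem 4.3.** Let Assumption 4.1 hold, and consider closed loops with predictions in $A$.

(a) Every update with $|\bar\mu_N(z,\bar z)-\mu_N(z)|\le L_u|\bar z-z|$ satisfies (9) for some $L,M$. If $A=Z$, so does reoptimization.

(b) For small $\Delta$, the sensitivity update is well defined and admissible, and
$$
\alpha\bar J_K\le V_N(z(0))+C\,V_N(z(0))^{3/4}E_K^{1/4}+CE_K .
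$$

In all these cases $\varepsilon\le C\Delta^2$, and (11) holds with $m=N$ and $v^\star\le C\Delta^2$.

**Proof:** Let $v=V_N(z)$ and $\delta=|\xi|$. By (17), Lemma 4.2(b) at $f(z,\mu_N(z))$ and (2), every $\bar u\in\mathbb U(\bar z)$ satisfies
$$
\sqrt{\alpha\ell(\bar z,\bar u)+V_N(f(\bar z,\bar u))}\le\sqrt v+C\big(\delta+|\bar u-\mu_N(z)|\big). \tag{20}
$$
For reoptimization with $A=Z$, the left side is at most $\sqrt{V_N(\bar z)}\le\sqrt v+C\delta$. With Lemma 4.2(c), Corollary 3.3(a) now gives (a).

For (b), note that $\Lambda(\tau h)\le-\tau\beta+C\delta$ for $\tau\in[0,1]$. Thus $\tau h$ is feasible in (18) for some $\tau\le C\delta$. By (17), $|J_u|\le C\sqrt v$, and hence $q(p)\le C(\delta\sqrt v+\delta^2)$.

By MFCQ there is a multiplier $\pi\ge0$ with $J_u+G_u^\top\pi=0$ and $\pi^\top G=0$. It satisfies
$$
\beta|\pi|_1\le-\pi^\top(G+G_uh)=J_u^\top h\le C\sqrt v .
$$
Feasibility of $p$ gives $J_u^\top p=-\pi^\top G_up\ge\pi^\top G_z\xi\ge-C\delta\sqrt v$. Therefore $q(p)\ge\frac\chi2|p|^2-C\delta|p|-C\delta\sqrt v$, and we conclude
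$$
|p|^2\le C(\delta\sqrt v+\delta^2),\qquad \nu(\bar z,\mathbf u+p)\le C(\delta^2+|p|^2), \tag{21}
$$
where the second bound is Taylor's formula. Since $v$ is bounded, Lemma 4.2(a) applies for small $\Delta$ and shows that $\bar{\mathbf u}$ is admissible. Moreover $|\bar{\mathbf u}-\mathbf u|\le C(\delta+v^{1/4}\delta^{1/2})$. Squaring (20) gives (4) with $\omega=C\psi_{1/4}$. Hence Corollary 3.3(b) applies with $\kappa=0$ and $c_0=1+M^2$.

The last statement follows from Corollary 3.3 and Theorem 3.4. ∎

So far, the order of the bounds does not distinguish a good update from a poor one. Let $\mathcal E_{\rm upd}(\Delta)$ and $\mathcal E_{\rm opt}(\Delta)$ be the suprema of $\limsup_K\bar J_K/K$ over all closed loops with the sensitivity update and with reoptimization, respectively.

**Theorem 4.4.** Let Assumption 4.1 hold with $A=Z$. Suppose that $f$ and $\ell$ are $C^3$ and that $\ell_{uu}$ is positive definite everywhere. Fix a sufficiently small $\chi>0$. Then, for small $\Delta$, the sensitivity update satisfies
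$$
|\bar\mu_N(z,\bar z)-\mu_N(\bar z)|\le C\big(\sqrt{V_N(z)}+|\bar z-z|\big)^{3/2}. \tag{22}
$$
Moreover, with $\Delta'=\Delta+C\Delta^{3/2}$,
$$
\mathcal E_{\rm upd}(\Delta)\le\mathcal E_{\rm opt}(\Delta')+C\Delta^{5/2},\qquad
\mathcal E_{\rm opt}(\Delta)\le\mathcal E_{\rm upd}(\Delta')+C\Delta^{5/2}. \tag{23}
$$

**Proof:** Let $\mathcal M_0$ be the compact set of points of $\mathcal M$ with $J=0$. Each function $\ell(z,\cdot)$ is strictly convex and nonnegative, so it has at most one zero. Hence the minimizer is unique when $V_N(z)=0$.

Along a trajectory of zero cost we have $\nabla\ell=0$ and $\nabla^2\ell\succeq0$. For a control variation $a=(a_k)$ with linearized state variations $\zeta_k$, this gives
$$
a^\top J_{uu}a=\sum_k(\zeta_k,a_k)^\top\nabla^2\ell(z_k,u_k)\,(\zeta_k,a_k).
$$
At the first index with $a_k\ne0$ we have $\zeta_k=0$, so the sum is positive for $a\neq0$. Thus $J_{uu}\succeq\chi_0I$ on a neighbourhood of $\mathcal M_0$ for some $\chi_0>0$. We take $\chi\le\chi_0$.

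Let $t=\sqrt{V_N(z)}+|\bar z-z|$. Since controls are bounded, it suffices to prove (22) for small $t$. Put $\hat{\mathbf u}=\mathbf u^\star(\bar z)$, and note that $V_N(\bar z)\le Ct^2$. Along any sequence with $t\to0$, compactness and uniqueness yield a subsequence on which $(z,\mathbf u)$ and $(\bar z,\hat{\mathbf u})$ converge to the same point of $\mathcal M_0$. For small $t$, therefore, $J_{uu}(z,\cdot)\succeq\chi_0I$ on the segment from $\mathbf u$ to $\hat{\mathbf u}$. In particular $H=J_{uu}$, and by (17) the vector $\hat p=\hat{\mathbf u}-\mathbf u$ satisfies
$$
\chi_0|\hat p|\le|J_u(z,\hat{\mathbf u})-J_u(z,\mathbf u)|\le Ct .
$$
By (21), $|p|\le Ct$ and $\bar{\mathbf u}=\mathbf u+p+O(t^2)$. For $|a|\le Ct$ we have
$$
J(\bar z,\mathbf u+a)=J(\bar z,\mathbf u)+q(a)+O(t^3),\qquad \nabla q(a)=O(t).
$$
Since $\hat{\mathbf u}$ is optimal and $\bar{\mathbf u}$ is admissible for $\bar z$, it follows that $q(\hat p)\le q(p)+Ct^3$.

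Next, $\Lambda(\hat p)\le Ct^2$ and $\Lambda(h)\le-\beta/2$. So $p'=(1-\tau)\hat p+\tau h$ is feasible in (18) for some $0\le\tau\le Ct^2$. Strong convexity gives
$$
\tfrac\chi2|p'-p|^2\le q(p')-q(p)\le Ct^3 ,
$$
and (22) follows.

For (23), take a closed loop of either scheme. By Theorem 4.3 and Lemma 4.2(b), there is $n_0$ such that $V_N(z')\le C\Delta^2$ whenever $n\ge n_0$, $z'\in Z$ and $|z'-\bar z(n)|\le2\Delta$. By (22), the controls $\bar\mu_N(z',\bar z(n))$ and $\mu_N(\bar z(n))$ then differ by at most $C\Delta^{3/2}$, and so do the successor states. The stage costs differ by at most $C\Delta^{5/2}$, because $\sqrt\ell$ is Lipschitz and $\ell(\bar z(n),\mu_N(\bar z(n)))\le C\Delta^2$.

Now run the other scheme from time $n_0$ on the same measurements, with initial prediction $\bar z(n_0)$. By induction, its predictions for $n>n_0$ lie within $C\Delta^{3/2}\le\Delta$ of $z(n)$. It is thus a closed loop for the bound $\Delta'$, and its stage costs are within $C\Delta^{5/2}$ of the given ones. ∎

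## 5. Examples

The first three examples have no effective control, so their lower bounds apply to every controller.

**Example 5.1 (dependence on $N$ and $\alpha$).** On $\mathbb R^N$ let $f(x)=(x_2,\dots,x_N,\sqrt{1-\alpha}\,x_1)$ and $\ell=x_1^2$. Then $V_N=|x|^2$, (2) holds with equality, and the undisturbed cost is $V_N/\alpha$. Corollary 3.3(a) applies with $L=1$ and $M=\sqrt N$, so
$$
\Gamma\le\sqrt N\,(1+\sqrt{1+3\alpha})/\alpha .
$$
The constant error $\bar z-z=(\Delta/\sqrt N)(1,\dots,1)$ has a steady state with $\sqrt\ell=\Delta\sqrt N(1+\sqrt{1-\alpha})/\alpha$. Thus a linear system attains $\Gamma$ up to a factor which is at most $3$ and tends to $1$ as $\alpha\to0$.

With a parameter $w$, $\ell=w^2x_1^2$ and $|x|,|w|\le1$, we get $V_N=w^2|x|^2$. This function is neither bounded above by a multiple of $\ell$, nor bounded below by a positive multiple of the squared distance to its zero set. Theorem 3.7(a) still applies.

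**Example 5.2 (limits of the second order bound).** The theorem of Pannek and Gerdts (2012) admits Lipschitz stage costs and an arbitrary nonnegative function in (2). In that generality the exponent $1$ cannot be improved. For $f=0$ and $\ell=|x|$, the worst average cost is $\Delta$. On $[0,1]$, let $f(x)=x-x^{2k+1}$ and $\ell=x^{2k+2}$. Then $x^2$ satisfies (2) in place of $V_N$, with $\alpha=1$. Yet the constant error $\Delta$ sustains the cost $\Delta^{1+1/(2k+1)}$. So we do use both that $\sqrt\ell$ is Lipschitz and that $V_N$ is the value function without terminal cost.

**Example 5.3 (the exponent $\theta$).** On $[0,\infty)^2$ let $f(a,b)=(\sqrt\sigma\,a,L_fb)$ and $\ell=\max\{a-b,0\}^2$. Since $\ell\circ f\le\sigma\ell$, (12) holds with $\gamma=1/(1-\sigma^m)$. Take $\delta=(\sqrt\sigma/L_f)^k$, $z(0)=(1,\delta)$, $\bar z(0)=(1,0)$ and no further errors. Each stage cost is at least that of the trajectory from $z(0)$. The excess is at least $\delta$ at time $0$ and equals $\sigma^k$ at time $k$. Hence
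$$
\bar J_\infty-V_N(z(0))\ge\max\{\delta,\sigma^k\}=E_\infty^{\theta}.
$$
Letting $N\to\infty$ and then $k\to\infty$ shows that $\theta$ in (13) cannot be increased.

**Example 5.4 (benefit of the update).** On $[-1,1]$ let $f=ax+u$ with $a>0$, $\ell=x^2+(ax+u)^2$ and $|ax+u|\le1$. For small $\chi$ the sensitivity update is exact, and $\mathcal E_{\rm upd}(\Delta)=\Delta^2$ for small $\Delta$. Applying $\mu_N(z)=-az$ without update costs $((1+a)^2+a^2)\Delta^2$ per step under the constant error $\Delta$. So (23) fails without the update.

**Example 5.5 (the exponent $3/2$).** Let $z=(x_1,x_2,w)\in[-1,1]^3$, $f=(0,u_2,w)$ and $\ell=x_1^2+x_2^2+|u|^2$, with constraints
$$
x_1\pm(wu_2+x_1^2)\le u_1\le4,\qquad -1\le u_2\le1 .
$$
The constraints of (16) are affine in $\mathbf u$ and hold strictly for $u\equiv(3,0)$, so MFCQ holds. The first optimal control minimizes $u_1^2+2u_2^2$ and all later ones vanish. Hence (2) holds with $\alpha=1$, and Theorem 4.4 applies.

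For small $\tau>0$, take $z=(0,0,2\sqrt\tau)$ and $\xi=(\tau,\tau,0)$. Reoptimization minimizes $(\tau+|2\sqrt\tau\,u_2+\tau^2|)^2+2u_2^2$. The minimum lies at the kink, so $\mu_N(\bar z)=(\tau,-\tau^{3/2}/2)$. For $\chi\le2$ the sensitivity update is $(\tau,0)+O(\tau^2)$. Thus the exponent in (22) is optimal. If the error $\xi$ is repeated at every step, the average costs of the two schemes differ by $\tau^{5/2}+O(\tau^3)$.

## 6. Conclusions and Outlook

For MPC without terminal conditions, the relaxed Lyapunov inequality bounds the full closed loop cost in terms of the disturbance energy, under either the Lipschitz conditions of Assumption 3.5 or the smoothness and MFCQ conditions of Assumption 4.1. The offset is of order $\Delta^2$, and its abstract value (6) is exact for the class described by Assumption 3.1.

We assumed feasible measurements and globally optimal nominal solutions, and the constants of Section 4 depend on the horizon. We leave open whether Theorem 4.4 holds uniformly in $N$, and how the estimates extend to inexact nominal solutions and multistep schemes.
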